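# A Mini-Batch Quasi-Newton Proximal Method Whose Optimal Convergence Order Is Set by the Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear image reconstruction leads to composite problems in which even the gradient of one subset of the measurements is costly. For the mini-batch quasi-Newton proximal method of Hong, Pham, Yavneh, and Unser, the known guarantee under the Polyak–Łojasiewicz (PL) condition is an $O(1/k)$ rate up to a constant error. We propose a variant that still evaluates one of $S$ subset gradients per iteration and that, under the same assumptions, converges superlinearly from every feasible starting point. For $\nu$-Hölder Hessians, we prove a global doubly exponential bound of order $\tau^{1/S}$, where $\tau^{r+1}=\tau^r+\nu$. Here $r$ is a critical dimension, defined for every convex regularizer. For total variation, it is at most the number of regions that a dual solution certifies to be flat. Given $r$, the number of voxels enters only through a logarithm. We also prove that this order is exactly optimal over the class of convex regularizers, even among randomized methods that use function values. The method needs more memory than its predecessor and takes a modulus of continuity of the Hessians as input.

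## 1. Introduction

In modalities such as optical diffraction tomography, an image $x\in\mathbb R^N$ is recovered from many views, and each view requires the numerical solution of a wave equation. Once the views are grouped into $S$ subsets, the task takes the form

$$
\min_{x\in\mathbb R^N}\ \Phi(x)\equiv F(x)+\psi(x),\qquad F=\frac1S\sum_{s=1}^SF_s,\qquad \psi=\lambda h+\iota_{\mathcal C}.\tag{1.1}
$$

The data terms $F_s$ are smooth and possibly nonconvex. The regularizer $h$ is convex, total variation (TV) being the main example, and $\iota_{\mathcal C}$ is the indicator of a closed convex set. We measure cost by the number of subset gradients.

Hong *et al.* [1] introduced a mini-batch quasi-Newton proximal method (BQNPM) for (1.1). It selects one subset per iteration, cyclically (Strategy I) or at random (Strategy II). With a constant stepsize, their convergence theorem bounds the smallest squared step by $O(1/k)$ plus a constant. Under a PL inequality with constant $\varrho$, it bounds the expected gap of a random iterate by $O(1/k)+\sigma^2/(4\varrho)$, where $\sigma^2$ is the gradient variance. These bounds do not tend to zero, and they show no gain from curvature information.

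Variance reduction removes the constant and gives linear rates under the PL condition [2]. Fort and Moulines [3] combined it with variable metrics, and Oko *et al.* [4] dispensed with full gradients. Lower bounds for this setting were obtained by Bai *et al.* [5] and Peng *et al.* [6]. They concern dimension-free guarantees and leave room for faster convergence on a fixed problem.

Superlinear incremental methods include IQN [7] and the method of Liu *et al.* [8]. The latter uses Hessian information to obtain the rate $(1-1/N)^{\Theta((k/S)^2)}$. Both results are local and require strongly convex components. SPIRAL [9] treats nonconvex composite problems, but it uses full gradients and needs further conditions at the limit. Wang *et al.* [10] proved the rate $(C/\sqrt k)^{k/2}$ for a full-gradient proximal SR1 method under a Łojasiewicz inequality and a Lipschitz Hessian, with $C$ polynomial in $N$. A recent preprint [11] reports global doubly exponential convergence for a BFGS variant on smooth strongly convex problems. Its bounds also depend on the ambient dimension.

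For $N$ nonlinear equations, the root of $\tau^{N+1}=\tau^N+1$ is the classical order of the secant method when the iterates stay in general position; see Jankowska [12]. Griewank *et al.* [13] attained this order locally without that assumption, by using derivative–vector products, and described it as the best one can expect. Nonsmoothness can lower the relevant dimension, as in $\mathcal{VU}$-theory [14] and in Newton methods on identified manifolds [15]. Identification normally rests on partial smoothness and strict complementarity. Lee and Wright [16] handled degenerate solutions with proximal Newton-like methods, assuming local convexity.

## 2. Contributions and Roadmap

We develop a *certified* mini-batch quasi-Newton proximal method (C-BQNPM). Each subset carries a secant model of its gradient and a guaranteed bound on the error of that model. The method takes proximal steps on the models for as long as the bounds permit. It then evaluates one subset gradient at the current image. It uses no function values, Hessian products, or auxiliary finite differences.

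Our results are as follows.

- Under the assumptions of [1], the constant error terms disappear, and the last iterate converges superlinearly in the PL case. This holds for every run, with a memory of $O(Sr)$ images, where $r$ is the critical dimension of Section 3.2.
- For Hölder Hessians, we give a global nonasymptotic doubly exponential bound. Its order depends on $r$ instead of $N$. It requires no convexity of $F_s$, isolated minimizer, partial smoothness, strict complementarity, or independence of the steps.
- We prove a lower bound with exactly the same order, for every $r$, $S$, and Hölder exponent.

Several ingredients are borrowed. The matrix update is of the Kalman type introduced by Thomas [17]; see also [18]. Skipping subsets whose information is still accurate follows LAG [19], and relative-error tests go back to Carter [20]. The merit function is of the normal-map type [21]. Determinant potentials are classical in quasi-Newton analysis [22], as are Gaussian priors in lower bounds [23].

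Section 3 defines the critical dimension, Section 4 describes the method, and Section 5 states the results. Section 6 concludes, and the appendices contain the proofs. The work is theoretical, and we report no experiments.

## 3. Preliminaries

### 3.1. Notation

The norm $\|\cdot\|$ is Euclidean or spectral, and $\|u\|_P=\sqrt{u^{\mathsf T}Pu}$ for $P\succeq0$. We write $\Phi^*=\inf\Phi$ and $\partial\Phi=\nabla F+\partial\psi$. The orthogonal projector onto a subspace $\mathcal T$ is $\Pi_{\mathcal T}$.

A sequence of errors has *order at least* $\tau>1$ if it is eventually bounded by $\exp(-C\tau^k)$ for some $C>0$. For $r\ge1$ and $\nu\in(0,1]$, let $\tau_{r,\nu}>1$ be the positive root of

$$
\tau^{r+1}=\tau^r+\nu .
$$

In particular, $\log\tau_{r,1}\sim(\log r)/r$ as $r\to\infty$.

### 3.2. Critical Dimension

**Definition 3.1.** Let $x^*$ minimize $\Phi$. A subspace $\mathcal T$ and a constant $c\in(0,\infty]$ form an *admissible pair* at $x^*$ if

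$$
\{p\in\mathcal T^\perp:\ \|p\|\le c\}\subseteq\partial\Phi(x^*).
$$

The *critical dimension* at $x^*$ is the smallest value of $\dim\mathcal T$ over admissible pairs.

The pair $(\mathbb R^N,\infty)$ is always admissible. The critical dimension equals the codimension of the smallest face of $\partial\Phi(x^*)$ containing $0$, because $0$ lies in the relative interior of that face [24, Theorem 18.2].

If $\nabla F$ is $\kappa$-Lipschitz, each $p\in\partial\Phi(x^*)$ satisfies $\Phi(x)\ge\Phi^*+\langle p,x-x^*\rangle-\frac\kappa2\|x-x^*\|^2$. Maximizing over the ball in Definition 3.1 gives the global inequality

$$
\operatorname{dist}(x-x^*,\mathcal T)\le\frac1c\Big(\Phi(x)-\Phi^*+\frac\kappa2\|x-x^*\|^2\Big),\qquad x\in\operatorname{dom}\psi.\tag{3.1}
$$

### 3.3. The Case of Total Variation

For a $D$-dimensional image, write $\mathrm{TV}(x)=\sum_i\|D_ix\|$. Each $D_i$ collects at most $D$ differences between neighboring voxels in the isotropic case, and one difference in the anisotropic case.

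At a minimizer, there are dual vectors with $\|p_i\|\le1$ and $\langle p_i,D_ix^*\rangle=\|D_ix^*\|$ such that $-\nabla F(x^*)-\lambda\sum_iD_i^{\mathsf T}p_i$ is normal to $\mathcal C$ at $x^*$. Fix $\vartheta\in(0,1]$ and let $\mathcal I=\{i:\|p_i\|\le1-\vartheta\}$, so that $D_ix^*=0$ on $\mathcal I$. Join two voxels when their difference occurs in some $D_i$ with $i\in\mathcal I$. We call the connected components, including singletons, the *flat regions*. Let $\mathcal T$ be the space of images that are constant on each flat region.

For $x\in\mathcal C$ and $u=x-x^*$, we have

$$
\psi(x)-\psi(x^*)+\langle\nabla F(x^*),u\rangle\ge\lambda\sum_i\big(\|D_ix\|-\langle p_i,D_ix\rangle\big)\ge\lambda\vartheta\sum_{i\in\mathcal I}\|D_iu\|.
$$

Summing differences along a path shows that $u$ oscillates by at most $\sqrt D\sum_{i\in\mathcal I}\|D_iu\|$ on each region. The right-hand side above is therefore at least $\lambda\vartheta\operatorname{dist}(u,\mathcal T)/\sqrt{DN}$. Hence $(\mathcal T,\lambda\vartheta/\sqrt{DN})$ is admissible, and $\dim\mathcal T$ is the number of flat regions.

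## 4. Proposed Mini-Batch Quasi-Newton Proximal Method

For each subset, we maintain a prediction $v_s(x)$ of $\nabla F_s(x)$ and an error bound $E_s(x)$. Their averages over $s$ are denoted by $v(x)$ and $E(x)$. The method uses bounds $\kappa$ and $\xi$ on the Hessians and gradients, a modulus of continuity $\omega$ for the Hessians, and a memory parameter $1\le m\le\infty$.

**Algorithm 4.1 (C-BQNPM).** Choose $x_0$ and $w_0\in\partial\psi(x_0)$, and set $(y,w)=(x_0,w_0)$. For $k=1,2,\dots$, do the following.

1. Choose an *eligible* subset $s$, meaning that $E_s(x_{k-1})\ge E(x_{k-1})$.
2. Evaluate $\nabla F_s(x_{k-1})$ and update $(v_s,E_s)$ as in Section 4.1.
3. While the test $13E(y)\le\|v(y)+w\|$ succeeds:
   - If $v(y)+w=0$, stop and set all remaining iterates equal to $y$.
   - Otherwise, replace $(y,w)$ by
   $$y^+=\operatorname{prox}_{\psi/\kappa}\big(y-v(y)/\kappa\big),\qquad w^+=\kappa(y-y^+)-v(y).$$
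4. Set $x_k=y$.

The relation $w\in\partial\psi(y)$ holds throughout. We call the successive pairs $(y,w)$ the *path* of the method.

### 4.1. Setting $\{v_s,E_s\}_s$

Before subset $s$ is first evaluated, set $(v_s,E_s)=(0,\xi)$. Let $z_0,z_1,\dots$ be its evaluation points, with the index $s$ suppressed. Put $d_0=0$, $B_0=0$, and $P_0=\kappa^2I$. For $j\ge1$, define

$$
d_j=z_j-z_{j-1},\qquad\delta_j=\omega(\|d_j\|+\|d_{j-1}\|),\qquad Q_j=\Big(1+\frac1N\Big)\big(P_{j-1}+N\delta_j^2I\big).
$$

With $u_j=Q_jd_j$, the update is

$$
B_j=B_{j-1}+\frac{\big(\nabla F_s(z_j)-\nabla F_s(z_{j-1})-B_{j-1}d_j\big)u_j^{\mathsf T}}{\langle u_j,d_j\rangle},\qquad
P_j=Q_j-\frac{u_ju_j^{\mathsf T}}{\langle u_j,d_j\rangle}.\tag{4.1}
$$

Whenever $m$ divides $j$, we then reset $(B_j,P_j)$ to $(0,\kappa^2I)$.

Suppose that $z_j$ is the latest evaluation point, and let $d=x-z_j$. We take $(v_s(x),E_s(x))$ to be whichever of the following pairs has the smaller second entry:

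$$
\big(\nabla F_s(z_j),\ \kappa\|d\|\big),\qquad
\big(\nabla F_s(z_j)+B_jd,\ \ \|d\|_{P_j}+\omega(\|d\|+\|d_j\|)\,\|d\|\big).\tag{4.2}
$$

A failed test implies $E(y)>0$. The next selected subset therefore has $E_s(y)>0$, so $d_j\ne0$ and (4.1) is well defined.

### 4.2. Choosing the Subset

An eligible subset always exists, and the analysis allows any choice among them. The two strategies of [1] become the following.

*Strategy I:* take the next eligible subset in cyclic order.

*Strategy II:* draw an eligible subset uniformly at random.

Checking eligibility requires no gradient evaluation.

### 4.3. Discussion

The matrix $B_j$ is a sum of fewer than $m$ rank-one terms. The matrix $P_j$ is a multiple of $I$ corrected by the same vectors $u_i$. The storage is thus $O(Sm)$ images, or $O(S+k)$ images after $k$ iterations when $m=\infty$.

Step 3 replaces the inner solver for the weighted proximal mapping in [1], and it never calls the physical model. It may take no step, in which case several subsets are evaluated at the same image.

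## 5. Convergence Analysis

We first list the assumptions, then give three lemmas and the main theorems.

**Assumption 5.1.** The function $\psi$ is proper, closed, and convex, and $\Phi^*>-\infty$. Each $F_s$ is twice continuously differentiable, with $\|\nabla^2F_s\|\le\kappa$ and $\|\nabla F_s\|\le\xi$, where $0<\xi\le\infty$.

**Assumption 5.2.** For some $\varrho\in(0,\kappa]$, every $p\in\partial\Phi(x)$ satisfies $\|p\|^2\ge2\varrho(\Phi(x)-\Phi^*)$.

The PL assumption of [1] places the same lower bound on

$$
-\frac2a\min_{x'}\Big\{\langle\nabla F(x),x'-x\rangle+\frac1{2a}\|x'-x\|^2+\psi(x')-\psi(x)\Big\}.
$$

By convexity of $\psi$, this quantity is at most $\|p\|^2$. That assumption therefore implies ours, after decreasing $\varrho$ to $\kappa$ if necessary.

Along the path, define

$$
g=\|\nabla F(y)+w\|,\qquad V=\Phi(y)-\Phi^*+\frac{g^2}{64\kappa},\qquad \ell=32\sqrt{V/\varrho},
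$$

where $\ell$ is used only under Assumption 5.2. Let $V_0$ and $R$ be the initial values of $V$ and $\ell$. We exclude the trivial case $V_0=0$. Set $\Omega=\mathcal C\cap\{x:\|x-x_0\|\le R\}$ under Assumption 5.2, and $\Omega=\mathcal C$ otherwise.

**Assumption 5.3.** The input $\omega:[0,\infty)\to[0,\infty)$ is concave, nondecreasing, and positive away from $0$. It satisfies $\|\nabla^2F_s(x)-\nabla^2F_s(x')\|\le\omega(\|x-x'\|)$ for all $s$ and all $x,x'\in\Omega$.

This assumption restricts the input but not the problem. The choice $\omega\equiv2\kappa$ is always valid. Under Assumptions 5.1 and 5.2, the set $\Omega$ is compact, so there is a valid choice with $\omega(t)\to0$ as $t\to0$.

**Lemma 5.1.** Under Assumptions 5.1 and 5.3, if $x$ and all earlier evaluation points lie in $\Omega$, then $\|\nabla F_s(x)-v_s(x)\|\le E_s(x)$. Just before the update at $z_j$, $j\ge1$, we have $E_s(z_j)\le\min\{\kappa\|d_j\|,\|d_j\|_{Q_j}\}$.

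**Lemma 5.2.** Under Assumptions 5.1 and 5.3, the path stays in $\Omega$ and Step 3 always terminates. Each proximal step satisfies

$$
V-V^+\ge\frac\kappa8\|y^+-y\|^2+\frac{g^2}{128\kappa}\ge\frac{g\,\|y^+-y\|}{16}.\tag{5.1}
$$

If Assumption 5.2 also holds, then

$$
\ell\le32g/\varrho,\qquad\|y^+-y\|\le\ell-\ell^+.\tag{5.2}
$$

**Lemma 5.3.** Suppose that $P_a=\kappa^2I$ and that no reset occurs strictly between $a$ and $b$. Let $W_a\succeq\dots\succeq W_b\succ0$ satisfy $W_{j-1}\succeq N^2\delta_j^2I$ for $a<j\le b$. Then

$$
\prod_{j=a+1}^b\frac{\|d_j\|_{Q_j}^2}{\|d_j\|_{W_j}^2}\le e^{2(b-a)}\,\frac{\det(\kappa^2I+W_a)}{\det W_b}.
$$

Appendices A–C prove these lemmas.

**Theorem 5.4.** Let Assumptions 5.1 and 5.3 hold, and write $n=\lfloor k/S\rfloor$. Every run of C-BQNPM, under either strategy, has the following properties.

**(1)** For $k\ge S$, let $\hat x_k$ be the point with the smallest value of $\|v(y)+w\|+E(y)$ among the tests of the first $k$ iterations. Then

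$$
\operatorname{dist}\big(0,\partial\Phi(\hat x_k)\big)^2\le262\,\kappa V_0/n .
$$

**(2)** Under Assumption 5.2, $x_k$ converges to a minimizer $x^*$, and

$$
\mathrm{err}_k:=\max\left\{\frac{\|x_k-x^*\|}R,\ \sqrt{\frac{\Phi(x_k)-\Phi^*}{V_0}}\right\}\le\exp\Big(-\frac{\varrho\,n}{449\kappa}\Big).
$$

**(3)** Under Assumption 5.2, let $(\mathcal T,c)$ be any admissible pair at $x^*$ with $r=\dim\mathcal T\ge1$.

- **(a)** If $r<m\le\infty$ and $\omega(t)\to0$ as $t\to0$, then $\mathrm{err}_k^{1/k}\to0$.
- **(b)** If $r<m<\infty$ and $\omega(t)=Mt^\nu$, then $\mathrm{err}_k$ has order at least $(1+\nu(m-r))^{1/(mS)}$.
- **(c)** If $m=\infty$ and $\omega(t)=Mt^\nu$, then

$$
\mathrm{err}_k\le\exp\big(-\tau_{r,\nu}^{\,n-n_0}\big)\qquad\text{for all }n\ge n_0:=3r+\Big\lceil\frac{3600\,\kappa\,\Gamma}{\nu\varrho}\Big\rceil,
$$

where

$$
\Gamma=\log\Big(\frac{2010\,N(\kappa+\omega(R))}{\varrho}\Big(1+\frac{2\kappa R}c\Big)\Big).
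$$

Appendix D contains the proof. Parts (1) and (2) remove the constant terms of [1]. We do not claim that their rates are new, and variance reduction has a better dependence on $S$ in expectation.

The advance is in part (3). Statement (a) needs nothing beyond the problem assumptions of [1]. In (c), the algorithm is not told $\mathcal T$, $r$, or $c$. For Lipschitz Hessians, it reaches $\mathrm{err}_k\le\epsilon<1/e$ within

$$
O\Big(S\Big(r+\frac\kappa\varrho\,\Gamma\Big)\Big)+\frac{S\log\log(1/\epsilon)}{\log\tau_{r,1}}\tag{5.3}
$$

subset gradients. For TV, Section 3.3 shows that $\Gamma$ remains logarithmic in $N$ when the other constants are fixed. These rates count gradients only. By (5.1) and (5.2), the path reaches the same accuracy after $O((\kappa/\varrho)\log(1/\epsilon))$ proximal steps.

The next theorem shows that the coefficient of $\log\log(1/\epsilon)$ in (5.3) cannot be lowered. A *mini-batch method* is any algorithm, possibly randomized, that knows $\psi$ and proceeds as follows. At iteration $k$, it chooses a subset $s$ and a point $z$, receives $F_s(z)$ and $\nabla F_s(z)$, and outputs an estimate $x_k$. Its memory and computation are unrestricted.

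**Theorem 5.5.** Let $1\le r\le N$, $S\ge1$, $\nu\in(0,1]$, and $\tau>\tau_{r,\nu}$. There are a constant $A>0$, a finite convex function $\psi$, and a distribution of $(F_1,\dots,F_S)$ with the following properties.

1. Every instance satisfies Assumptions 5.1–5.3 with $\kappa=\xi=1$, $\varrho=1/2$, and $\omega(t)=t^\nu$. It is strongly convex, and its minimizer has critical dimension $r$, attained with $c=1$.
2. For every mini-batch method, with probability at least $1/2$,
$$\|x_k-x^*\|>\exp\big(-A\tau^{k/S+1}\big)\qquad\text{for all }k .$$

The proof is in Appendix E. Together, the two theorems identify $\tau_{r,\nu}^{1/S}$ as the optimal worst-case order. The lower bound uses a specially built regularizer, so it establishes optimality over convex regularizers and not for TV alone.

## 6. Conclusion

Adding error bounds to per-subset secant models replaces the sublinear, inexact PL guarantee of [1] by global superlinear convergence. For Hölder Hessians, the resulting order is optimal and is governed by the critical dimension of the solution. The analysis assumes exact gradients and proximal mappings, as well as a known modulus $\omega$. It remains open whether the same order is attainable without knowing $\omega$.

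## Appendix A. Proof of Lemma 5.1

The bounds $\xi$ and $\kappa\|d\|$ follow from Assumption 5.1. Let $J_0=\nabla^2F_s(z_0)$, and let $J_j$ be the average of $\nabla^2F_s$ over the segment $[z_{j-1},z_j]$. We prove by induction that

$$
\|(B_j-J_j)u\|\le\|u\|_{P_j}\qquad\text{for all }u.\tag{A.1}
$$

This holds initially and after a reset, because $\|J_j\|\le\kappa$.

Assumption 5.3 gives $\|J_j-J_{j-1}\|\le\delta_j$. By the induction hypothesis and Young's inequality,

$$
\|(B_{j-1}-J_j)u\|\le\|u\|_{P_{j-1}}+\delta_j\|u\|\le\|u\|_{Q_j}.\tag{A.2}
$$

Since $\nabla F_s(z_j)-\nabla F_s(z_{j-1})=J_jd_j$, the update (4.1) yields

$$
(B_j-J_j)u=(B_{j-1}-J_j)\tilde u,\qquad \tilde u=u-\frac{\langle u_j,u\rangle}{\langle u_j,d_j\rangle}\,d_j .
$$

Expanding the square gives $\|\tilde u\|_{Q_j}=\|u\|_{P_j}$. This proves (A.1) and shows that $P_j\succeq0$.

Now let $J$ be the average Hessian over $[z_j,x]$. The error of the second prediction in (4.2) is $(J-B_j)d$, and $\|J-J_j\|\le\omega(\|d\|+\|d_j\|)$. Thus (A.1) gives the first claim. The second follows from (4.2) and (A.2) with $u=d_j$. ∎

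## Appendix B. Proof of Lemma 5.2

Assume inductively that the path has stayed in $\Omega$ up to $y$. By Lemma 5.1, $\|\nabla F(y)-v\|\le E$. A successful test gives $13E\le g+E$, so $E\le g/12$.

Let $\Delta=y^+-y$. The smoothness of $F$ and the inclusion $w^+=-\kappa\Delta-v\in\partial\psi(y^+)$ give

$$
\Phi(y^+)-\Phi(y)\le E\|\Delta\|-\frac\kappa2\|\Delta\|^2\le\frac{E^2}\kappa-\frac\kappa4\|\Delta\|^2 .
$$

Also $g^+\le2\kappa\|\Delta\|+E$, and hence $(g^+)^2\le8\kappa^2\|\Delta\|^2+2E^2$. It follows that

$$
V^+-V\le-\frac\kappa8\|\Delta\|^2-\frac{g^2}{64\kappa}+\frac{33E^2}{32\kappa}.
$$

Since $33/(32\cdot144)<1/128$, the first inequality of (5.1) holds. The second is the arithmetic–geometric mean inequality.

Assumption 5.2 gives $V\le g^2/(2\varrho)+g^2/(64\kappa)\le g^2/\varrho$, which is the first part of (5.2). If $V>0$, then

$$
\ell-\ell^+\ge\frac{32}{\sqrt\varrho}\cdot\frac{V-V^+}{2\sqrt V}\ge\|\Delta\|.
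$$

If $V=0$, then (5.1) forces $\Delta=0$. Summing along the path gives $\|y^+-x_0\|\le R$. Since $y^+\in\mathcal C$ in all cases, the induction is complete.

Suppose that Step 3 never terminates in iteration $k$. By (5.1), $g\to0$, and hence $E_s(y)\to0$ for every $s$. All subsets have then been evaluated, and (4.2) forces $y$ to converge to the latest evaluation point of each. These points must all equal $x_{k-1}$. Because $\partial\psi$ has a closed graph, $0\in\partial\Phi(x_{k-1})$.

The first proximal step of the iteration therefore uses the exact gradient and returns $(x_{k-1},-\nabla F(x_{k-1}))$. The method then stops, which is a contradiction. ∎

## Appendix C. Proof of Lemma 5.3

Here $P_b$ denotes the matrix before any reset at $b$. For $Q,W\succ0$,

$$
Q-Q(Q+W)^{-1}Q=W-W(Q+W)^{-1}W\preceq W .
$$

The determinant formula for a rank-one update therefore gives

$$
\det(P_j+W_j)\le\frac{\|d_j\|^2_{W_j}}{\|d_j\|_{Q_j}^2}\det(Q_j+W_j).
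$$

Since $N\delta_j^2I\preceq W_{j-1}/N$ and $W_j\preceq W_{j-1}$, we have

$$
Q_j+W_j\preceq(1+1/N)^2(P_{j-1}+W_{j-1}).
$$

Thus $\det(Q_j+W_j)\le e^2\det(P_{j-1}+W_{j-1})$. Multiplying over $j$ and using $\det(P_b+W_b)\ge\det W_b$ completes the proof. ∎

## Appendix D. Proof of Theorem 5.4

If the method stops, then $E=g=0$ and the claims are trivial from that iteration on. Otherwise, some subset is evaluated at least $n+1$ times at the points $x_0,\dots,x_k$. Fix such a subset, with evaluation points $z_0,\dots,z_n$.

For $j\ge1$, the test failed at $z_j$ and the subset was eligible. Lemma 5.1 then gives, at $z_j$,

$$
g\le\|v+w\|+E\le14E_s(z_j)\le14\min\{\kappa\|d_j\|,\|d_j\|_{Q_j}\}.\tag{D.1}
$$

**Part (1).** Let $\epsilon$ be the minimum that defines $\hat x_k$. It bounds $\operatorname{dist}(0,\partial\Phi(\hat x_k))$, and we may assume $\epsilon>0$. At every successful test, $\epsilon\le g+2E\le7g/6$. By (5.1), the path up to $x_k$ has length at most $56V_0/(3\epsilon)$. Summing (D.1) gives

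$$
n\epsilon\le14\kappa\sum_{j=1}^n\|d_j\|\le262\,\kappa V_0/\epsilon .
$$

**Part (2).** Let $\ell_j$ be the value of $\ell$ at the evaluation $z_j$, and put $\ell_{-1}=R$. From (5.2) and (D.1),

$$
\|d_j\|\le\ell_{j-1}-\ell_j,\qquad\ell_j\le\frac{448}\varrho\min\{\kappa\|d_j\|,\|d_j\|_{Q_j}\}.\tag{D.2}
$$

Hence $(1+\varrho/(448\kappa))\ell_j\le\ell_{j-1}$, and so

$$
\ell_j\le Re^{-qj},\qquad q=\varrho/(449\kappa).\tag{D.3}
$$

By (5.2), the path converges to a point $x^*$, and $\|y-x^*\|\le\ell$ everywhere on it. Since $\ell\to0$ and $\Phi$ is lower semicontinuous, $x^*$ is a minimizer. Finally, $\ell/R=\sqrt{V/V_0}$ is nonincreasing, so

$$
\mathrm{err}_k\le\ell_n/R.\tag{D.4}
$$

**Part (3).** By (D.4), it suffices to bound $\ell_n$ independently of the subset. We may assume $\ell_n>0$. The main step is a product inequality in which only $r$ factors are lost.

By (3.1), every point of the path satisfies $\operatorname{dist}(y-x^*,\mathcal T)\le\kappa\ell^2/c$. Consequently,

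$$
\|\Pi_{\mathcal T^\perp}d_j\|\le2\kappa\ell_{j-1}^2/c.\tag{D.5}
$$

Set $\omega_j=\omega(\ell_j)/\omega(R)$. This sequence is nonincreasing, and concavity gives $\ell_j/R\le\omega_j\le1$.

Let $a,b$ be as in Lemma 5.3, with $a+r\le b\le n$. For $a\le j\le b$, define

$$
\mu=N(\kappa+\omega(R)),\qquad\theta_j=\omega_{\min\{j,\,b-r\}-1},\qquad W_j=\mu^2\big(\theta_j^2\,\Pi_{\mathcal T}+\Pi_{\mathcal T^\perp}\big).
$$

These matrices are nonincreasing. Moreover, $\mu\theta_{j-1}\ge N\omega(\ell_{j-2})\ge N\delta_j$, so Lemma 5.3 applies. The two determinants satisfy

$$
\det(\kappa^2I+W_a)\le(\kappa^2+\mu^2)^N\le e\mu^{2N},\qquad\det W_b=\mu^{2N}\theta_b^{2r}.
$$

From (D.5) and $\ell_{j-1}\le R\theta_j$, we also obtain

$$
\|d_j\|_{W_j}\le\mu\,\theta_j\,\ell_{j-1}(1+2\kappa R/c).
$$

Combining these estimates with (D.2) and Lemma 5.3 gives

$$
\frac{\ell_b}{\ell_a}\le\sqrt e\,\Big(\frac{448e\mu}\varrho\Big(1+\frac{2\kappa R}c\Big)\Big)^{b-a}\,\theta_b^{-r}\prod_{j=a+1}^b\theta_j .
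$$

The last $r$ factors of the product equal $\theta_b$, and $448e^{3/2}<2010$. Therefore

$$
\ell_b\le e^{(b-a)\Gamma}\,\ell_a\prod_{i=a}^{b-r-1}\omega_i.\tag{D.6}
$$

*Statement (a).* By (D.3), $\omega_i\le\omega(Re^{-qi})/\omega(R)\to0$. If $m=\infty$, then (D.6) with $a=0$ gives $\ell_b^{1/b}\to0$. If $r<m<\infty$, it gives

$$
\ell_{(i+1)m}\le e^{m\Gamma}\,\omega_{im}^{\,m-r}\,\ell_{im},\tag{D.7}
$$

and the same conclusion follows.

*Statement (b).* Let $L_j=\log(R/\ell_j)\ge qj$, so that $\omega_j=e^{-\nu L_j}$. By (D.7), the quantity $Y_i=L_{im}-m\Gamma/(\nu(m-r))$ satisfies $Y_{i+1}\ge(1+\nu(m-r))Y_i$. By (D.3), $Y_i\ge1$ from an index that does not depend on the subset. This proves (b).

*Statement (c).* For $b\ge r$, set

$$
X_b=\nu\sum_{i=0}^{b-r-1}L_i-b\Gamma-\Gamma/\nu .
$$

Inequality (D.6) with $a=0$ gives $L_b\ge X_b+\Gamma/\nu$. Hence, for $b\ge2r$,

$$
X_{b+1}=X_b+\nu L_{b-r}-\Gamma\ge X_b+\nu X_{b-r}.\tag{D.8}
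$$

If $b\ge n_0-r$, then $p=b-r$ satisfies $p\ge r+8\Gamma/(\nu q)$. Using $L_i\ge qi$, we get

$$
X_b\ge\tfrac12\nu q\,p(p-1)-2p\Gamma-\Gamma/\nu\ge p\Gamma\ge1 .
$$

Thus $X_b\ge\tau_{r,\nu}^{\,b-n_0}$ for $n_0-r\le b\le n_0$. Inequality (D.8) extends this bound to all larger $b$ by induction. Since $L_n\ge X_n$, statement (c) follows from (D.4). ∎

## Appendix E. Proof of Theorem 5.5

The last $r$ queries to a subset lie in a hyperplane, so they cannot detect a multiple of the squared distance to that hyperplane. Such a perturbation moves the minimizer along a curve. We build the regularizer so that this curve cannot follow any hyperplane closely, which allows the argument to be repeated at the next query.

It suffices to treat $N=r$. For $N>r$, add $\|x'\|_1+\frac12\|x'\|^2$ in the remaining coordinates $x'$. Then $\partial\Phi(x^*)=\{0\}\times[-1,1]^{N-r}$.

Auxiliary notation is local to this appendix. Since $\tau>\tau_{r,\nu}$, we can choose $\beta\in(0,1)$ such that

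$$
\beta\le(1-\beta)\min\{\nu,1-1/\tau\},\qquad\tau^r+\nu+\beta<(1-\beta)\tau^{r+1}.\tag{E.1}
$$

For integers $j\ge-r$, set

$$
\epsilon_j=\exp(-A\tau^j),\qquad\alpha_j=\epsilon_j^{1-\beta},\qquad\eta_j=\epsilon_j^{\beta/2}.
$$

Then $\epsilon_j=\alpha_j\eta_j^2$, and both $\alpha_j^\nu$ and $\alpha_j/\alpha_{j-1}$ are at most $\eta_j^2$. The constant $A$ will be large. Constants denoted by $C$, or hidden in $O(\cdot)$, do not depend on $A$.

### E.1. The Regularizer

Let $\mathbf k_i=(1,i,\dots,i^{r-1})$, let $\pi_i$ be the $i$-th prime, and define

$$
\phi(y)=\sum_{i=1}^{2r-1}\big(\cos\langle\mathbf k_i,y\rangle+\cos\langle\pi_i\mathbf k_i,y\rangle\big),\qquad
\psi(x)=\frac12\|x\|^2+\sum_{j\ge1}\eta_j\alpha_j^2\,\phi(x/\alpha_j).
$$

For large $A$, the supremum norms of the gradients of the series terms sum to at most $1/8$. Those of their Hessians sum to at most $1/4$. In particular, $\psi$ is convex.

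Call an instance *good* if every $F_s$ has $\|\nabla F_s\|\le1/8$, $\|\nabla^2F_s\|\le1/4$, and a $\nu$-Hölder Hessian with constant $1$. Then $\frac12I\preceq\nabla^2\Phi\preceq\frac32I$ and $\|x^*\|\le1/4$. Good instances satisfy the first claim of the theorem.

**Lemma E.1.** There is $\gamma>0$, independent of $A$, with the following property. For a good instance and a unit vector $w$, let $x(\zeta)=(\nabla\Phi)^{-1}(\zeta w)$. For every hyperplane $\mathcal H$, every $n\ge1$, and every interval $I$ of length at least $\alpha_n$,

$$
\big|\{\zeta\in I:\ \operatorname{dist}(x(\zeta),\mathcal H)\le\epsilon_n\}\big|\le C\eta_n^\gamma\,|I| .
$$

*Proof.* For $y\in\mathbb R^r$ and $\|p\|,\|q\|\in[2/3,2]$, put $f(u)=\langle p,\nabla\phi(y+uq)\rangle$. We first show that $f$ is not affine.

Call $i$ active if $\langle p,\mathbf k_i\rangle\langle q,\mathbf k_i\rangle\ne0$. This product is a nonzero polynomial in $i$ of degree at most $2r-2$, so an active index exists. Each active index contributes nonzero sinusoids with frequencies $|\langle q,\mathbf k_i\rangle|$ and $\pi_i|\langle q,\mathbf k_i\rangle|$. Join these two frequencies by an edge. A cycle would express $1$ as a product of distinct primes with exponents $\pm1$, so the graph is a forest. The frequency at a leaf occurs only once and cannot cancel. Hence $f$ is not affine.

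The function $f$ is analytic, and its parameters range over a compact set when $y$ is taken modulo $2\pi$. There are therefore $i_0$ and $c_0>0$ such that $\max_{2\le i\le i_0}|f^{(i)}(u)|\ge c_0$ for all parameters and all $u$. We can split $[0,1]$ into boundedly many intervals, on each of which one of these derivatives has modulus at least $c_0/2$.

The sublevel estimate [25] states that $|\tilde f^{(i)}|\ge c_1$ on an interval implies $|\{|\tilde f|\le t\}|\le C_i(t/c_1)^{1/i}$ on that interval. With $\gamma=1/i_0$, it gives, for every affine function $f_0$ and every $t>0$,

$$
\big|\{u\in[0,1]:|f(u)-f_0(u)|\le t\}\big|\le Ct^\gamma.\tag{E.2}
$$

It suffices to prove the lemma for $I=[\zeta_0,\zeta_0+\alpha_n]$. Write $\alpha=\alpha_n$, $\eta=\eta_n$, and $\bar x=x(\zeta_0)$. The curve $x(\cdot)$ is $2$-Lipschitz.

Remove from $\Phi$ the series terms with $j\ge n$, and let $H$ be the Hessian of the remainder at $\bar x$. Its spectrum lies in $[1/2,3/2]$. Within distance $2\alpha$ of $\bar x$, the Hessian of the remainder varies by $O(\alpha^\nu+\alpha/\alpha_{n-1})=O(\eta^2)$. The terms with $j>n$ have total gradient $O(\alpha_{n+1})=O(\alpha\eta^2)$. For $x=x(\zeta_0+\alpha u)$ and $u\in[0,1]$, it follows that

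$$
\alpha uw=H(x-\bar x)+\alpha\eta\big(\nabla\phi(x/\alpha)-\nabla\phi(\bar x/\alpha)\big)+O(\alpha\eta^2).
$$

In particular, $x/\alpha=y+uq+O(\eta)$ with $y=\bar x/\alpha$ and $q=H^{-1}w$. Let $w'$ be a unit normal to $\mathcal H$, and take the inner product with $p=H^{-1}w'$. This gives

$$
\langle w',x-\bar x\rangle=\alpha u\langle p,w\rangle-\alpha\eta\big(f(u)-f(0)\big)+O(\alpha\eta^2).
$$

Thus $\operatorname{dist}(x,\mathcal H)\le\epsilon_n=\alpha\eta^2$ implies $|f(u)-f_0(u)|\le C\eta$ for one fixed affine function $f_0$. The lemma follows from (E.2). ∎

### E.2. The Data Terms

Let $G_1,\dots,G_S$ be independent centered stationary Gaussian fields on $\mathbb R^r$ with spectral density $(1+\|\cdot\|^2)^{-\mu-r/2}$, where $\mu=2+\nu+\beta$. We use the following standard facts.

- The paths are locally of class $C^{\mu'}$ for every $\mu'<\mu$ [26].
- The Cameron–Martin space is the Sobolev space $H^{\mu+r/2}(\mathbb R^r)$, with an equivalent norm $\|\cdot\|_*$ [27, Chapter 10].
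- Given finitely many adaptively chosen values and gradients, the fields remain independent and Gaussian [23, Chapter 6]. The conditional Cameron–Martin space of $G_s$ consists of the functions whose values and gradients vanish at its queries. For such a function $\varphi\ne0$, we can write $G_s=G_s^\circ+t\varphi$, where $t\sim\mathcal N(0,\|\varphi\|_*^{-2})$ is independent of $G_s^\circ$.

Fix a smooth cutoff $\chi$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Set $F_s=c_2\chi G_s$, where $c_2>0$ is so small that the event $\mathcal G$ of a good instance has probability at least $1/2$. The distribution in the theorem is the conditional law given $\mathcal G$.

We work with the unconditioned law and give the method the values and gradients of $G_s$. Its behavior is extended arbitrarily to histories that no good instance produces.

### E.3. One Query

Let $z_1,z_2,\dots$ be the queries to subset $s$. For $j\ge1$, choose by a fixed rule a hyperplane $\mathcal H_j^s$ that contains all $z_i$ with $j-r<i\le j$. Let $\mathcal H^s_0$ be a hyperplane at distance $1$ from the origin. Define

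$$
\mathcal G_j^s=\mathcal G\cap\{\operatorname{dist}(x^*,\mathcal H_i^s)>\epsilon_i\text{ for }0\le i\le j\}.
$$

For large $A$, we have $\mathcal G_0^s=\mathcal G$.

**Lemma E.2.** Condition on the random seed of the method and on a history in which subset $s$ has been queried $j$ times. For every hyperplane $\mathcal H$ determined by this information and every $n>j$,

$$
\mathbb P\big(\mathcal G_j^s\text{ and }\operatorname{dist}(x^*,\mathcal H)\le\epsilon_n\big)\le C\eta_n^\gamma .
$$

*Proof.* Let $\rho=\epsilon_{j-r}/3$ and $a=\rho^{\nu+\beta}$. By (E.1), for large $A$ and all $j\ge0$,

$$
\epsilon_j\le\rho\le\tfrac14,\qquad a\le\tfrac14,\qquad a\epsilon_j\ge\alpha_{j+1}.\tag{E.3}
$$

Consider the centers $o\in(\rho/\sqrt r)\mathbb Z^r$ with $\|o\|\le1/2$ whose closed ball $\bar B(o,2\rho)$ contains no $z_i$ with $i\le j-r$. On $\mathcal G_j^s$, those old queries are farther than $3\rho$ from $x^*$. Hence $x^*$ lies in the open ball $B(o,\rho)$ for one of these centers.

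*The perturbation.* Fix such a center. If $\bar B(o,2\rho)$ meets $\mathcal H_j^s$, let $l$ be a signed distance to $\mathcal H_j^s$. Otherwise, let $l$ be any affine function with unit gradient and $l(o)=2\rho$. In both cases, $|l(o)|\le2\rho$, and $|l(x^*)|\ge\epsilon_j$ on $\mathcal G_j^s\cap\{x^*\in B(o,\rho)\}$. Put $w=\nabla l$ and

$$
\varphi(x)=\frac a2\,l(x)^2\,\chi\big((x-o)/\rho\big).
$$

This function and its gradient vanish at $z_1,\dots,z_j$, and its support lies in the unit ball. Scaling gives $\|\varphi\|_*\le Ca\rho^{2-\mu}=C$. We can therefore write $\Phi=\Phi_t=\Phi^\circ+t\varphi$, where $t$ is Gaussian with variance at least $1/C$ and is independent of the remaining randomness.

*The exceptional values of $t$.* Fix the remaining randomness. Let $Z$ be the set of $t$ for which the event in the lemma occurs and the minimizer $x_t^*$ lies in $B(o,\rho)$. Let $I$ be a unit interval containing some $t_0\in Z$. Put $l_0=|l(x^*_{t_0})|$, and let $x(\zeta)$ be the curve of Lemma E.1 for $\Phi_{t_0}$ and $w$.

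On $B(o,\rho)$, we have $\nabla\varphi=a\,l\,w$. For $t\in Z\cap I$, stationarity therefore gives

$$
x_t^*=x(\zeta),\qquad\zeta=-(t-t_0)\,a\,l(x_t^*).
$$

It follows that $|l(x_t^*)-l(x_{t_0}^*)|\le2|\zeta|\le|l(x_t^*)|/2$. Hence $\frac23l_0\le|l(x_t^*)|\le2l_0$ and $|\zeta|\le2al_0$. For two such parameters $t$ and $t'$, the formula $t=t_0-\zeta/(a\,l(x(\zeta)))$ yields

$$
|t-t'|\le\frac{(1+2a)|\zeta-\zeta'|}{a\,|l(x_t^*)|}\le\frac{3|\zeta-\zeta'|}{al_0}.
$$

By (E.3), $al_0\ge\alpha_n$. Lemma E.1, applied on $[-2al_0,2al_0]$, now gives $|Z\cap I|\le C\eta_n^\gamma$.

The density of $t$ is unimodal and bounded by $C$, so its suprema over the intervals $[i,i+1]$, $i\in\mathbb Z$, have a bounded sum. Therefore $\mathbb P(t\in Z)\le C\eta_n^\gamma$.

*Summing over centers.* Let $Y_o$ be the indicator that $\Phi$ has no critical point outside $\bar B(o,2\rho)$. It does not depend on $t$, and it equals $1$ whenever $Z$ is nonempty. The probability in the lemma is thus at most $C\eta_n^\gamma\,\mathbb E\sum_oY_o$.

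Every realization of $\Phi$ is coercive and so has a critical point. That point lies in at most $C$ of the balls $\bar B(o,2\rho)$. Hence $\sum_oY_o\le C$, which proves the lemma. ∎

### E.4. Completion of the Proof

We apply Lemma E.2 in two ways.

First, when the method selects its $(j+1)$-th query to subset $s$, take $\mathcal H=\mathcal H_{j+1}^s$ and $n=j+1$. This hyperplane is determined before the answer is returned.

Second, after iteration $k$, choose a subset that has been queried $j\le\lfloor k/S\rfloor$ times. Take a hyperplane $\mathcal H$ through $x_k$, and let $n=\lfloor k/S\rfloor+1$.

The exceptional events have total probability at most $2CS\sum_{n\ge1}\eta_n^\gamma$. This is below $1/4$ for large $A$, so their conditional probability given $\mathcal G$ is at most $1/2$.

On $\mathcal G$ and outside these events, the first application shows by induction that $\mathcal G_j^s$ holds for every query made. The second then gives, for all $k$,

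$$
\|x_k-x^*\|>\epsilon_{\lfloor k/S\rfloor+1}\ge\exp\big(-A\tau^{k/S+1}\big).\qquad∎
$$
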